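# Marginal-Conditioned Bridges versus DDPM: A Square-Root Threshold under Exact Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Azangulov and Zhang introduced the marginal-conditioned bridge (MCB) sampler for Flow Language Models. They proved that, with exact posterior marginals, its path-space KL error never exceeds that of DDPM. We determine how much of this advantage can reach the generated text. We assume exact marginals, a common token read-out, and a common grid with signal-to-noise increments at most $\delta\le1$ and final value $S$. For every distribution on sequences of length $L$, the KL divergence between the two output laws is at most $L\delta^2$ times a factor linear in $S$ and logarithmic in the vocabulary size and $1/\delta$. The path-space gap, in contrast, can have order $L\delta$. On a uniform grid with logarithmic $S$, the samplers therefore agree after $\tilde O(\sqrt L)$ steps, even if both are still inaccurate. The square root is sharp in both directions. For independent biased tokens, MCB is exact, while DDPM needs $\Omega(\sqrt L)$ steps on every grid with $S\ge1$. For independent blocks drawn from a four-word language, there are uniform grids on which the total variation error of DDPM tends to zero and that of MCB tends to one. The path-space comparison thus has no counterpart for outputs.

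## 1 Introduction

A Flow Language Model (FLM) generates all tokens of a sequence together by denoising their one-hot encodings [2]. One network evaluation returns the posterior distribution of each token, and a sampler must decide what to do with these distributions. DDPM [3] moves toward their mean. The MCB sampler of Azangulov and Zhang [1] draws a token from each and moves toward the resulting sequence.

The main theorem of [1] ranks the two choices: under exact marginals, the trajectory of MCB is at least as close in KL to the exact reverse process as that of DDPM. With steps of size $\delta$, the gap can have order $L\delta$, so it can remain large until the number of steps is comparable to $L$.

A user sees only the end of the trajectory. This raises two questions. How much can MCB improve the law of the output? And does it always improve it?

We show that the possible improvement is much smaller than the path-space gap suggests, and that its sign depends on the target. The upper bound does not follow from convergence of the two samplers to the target. It also holds when they are far from the target, where it says that they make the same mistake.

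Our contributions, all under exact marginals and a common read-out, are:

1. We prove that, for every target and every grid with signal-to-noise increments at most $\delta\le1$ and logarithmic final value, the two output laws are within $\tilde O(\delta\sqrt L)$ in total variation. This bounds the error of MCB from below by that of DDPM.

2. We show that a path-space guarantee of $\varepsilon^2$ for MCB, on any grid reaching a logarithmic signal-to-noise ratio, gives a total variation guarantee of $3\varepsilon$ for DDPM after $\tilde O(\sqrt L/\varepsilon)$ further grid points are inserted.

3. We show that both bounds are sharp up to logarithms, using a binary product distribution and grids that reach signal-to-noise ratio one.

4. We construct a language on which, for suitable uniform grids, the path-space advantage of MCB diverges while its output error tends to one and that of DDPM tends to zero.

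## 2 Related Work

**Factorized samplers.** The closest work is [1]. Chen and Wang [4] show that Gaussian diffusion on tokens can sample in a number of steps governed by the dual total correlation, by summing the dependence discarded at each step. These are path-space arguments. We compare the outputs of two approximate samplers directly, and Corollary 2 transfers path-space bounds from MCB to DDPM. Wu [5] studies a different gap between intermediate and output KL error in parallel sampling.

**Discretization of diffusion models.** Without smoothness assumptions, DDPM in dimension $d$ with $K$ steps has KL error $\tilde O(d/K)$ [6] and total variation error $\tilde O(d/K)$ [7]. Better dimension dependence is known under smoothness [8]. A different, adaptive sampler needs only $\tilde O(\sqrt d)$ queries [9]. Our square root does not describe the accuracy of MCB or DDPM, since both can fail with many more steps (Proposition 5).

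**Reverse covariances.** MCB adds the block-diagonal part of the posterior covariance to a DDPM step, so it is related to variance corrections such as [10]. Akhtar et al. [11] prove that full covariance matching improves the order of the path-space error, and observe numerically that diagonal matching does not. We know of no earlier bound on the output effect of such a correction that has square-root dimension dependence and needs no smoothness.

**Techniques.** We use stochastic localization coordinates [12] and the mimicking theorem of Gyöngy [13] and Brunick and Shreve [14]. Mou et al. [15] obtained second-order KL bounds for Langevin discretizations by conditioning the drift on the current state and controlling Fisher information along the discrete chain. We follow that outline. Their argument needs a smooth drift, and we replace this assumption by convexity and two auxiliary posterior samples. Our four-word language encodes a classical combinatorial design, the near-pencil on four points.

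## 3 Background

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Flow Language Models

Let $\nu$ be a distribution on one-hot sequences of length $L$ over $V\ge2$ tokens, viewed in $\mathbb R^{LV}$. A subscript $\ell$ selects the block of position $\ell$.

The Ornstein–Uhlenbeck state $X_u$ of [1] has signal-to-noise ratio $s=1/(e^{2u}-1)$. We use $s$ as time and rescale the state to $Y_s=X_u/(2\sinh u)$. The exact reverse process becomes
$$Y_s=sX+B_s,\qquad X\sim\nu,$$
where $B$ is an independent Brownian motion. All sequences have squared norm $L$, so the posterior given $Y_s=y$ does not depend on $s$:
$$\pi_y(x)=\nu(x)e^{\langle x,y\rangle-\varphi(y)},\qquad \varphi(y)=\log\sum_x\nu(x)e^{\langle x,y\rangle}.$$
Its mean is $m=\nabla\varphi$ and its covariance is $\Sigma=\nabla^2\varphi\succeq0$. The block $m_\ell(y)$ is the posterior law of token $\ell$. We write $\Sigma^{\rm bd}$ for the block-diagonal part of $\Sigma$, whose blocks are $\Sigma_\ell=\operatorname{diag}(m_\ell)-m_\ell m_\ell^\top$.

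### 3.2 The two samplers

A grid is a sequence $0=s_0<\dots<s_K=S$. Its increments are $\delta_k=s_{k+1}-s_k$, and its mesh is $\delta=\max_k\delta_k$. It is uniform if all increments are equal.

In these coordinates, the bridge toward an endpoint $x$ sends $y$ to $\mathcal N(y+\delta_kx,\delta_kI)$. Both samplers start from $Y_0=0$, which corresponds to $T=\infty$ in [1], and iterate
$$Y_{k+1}=Y_k+\delta_k\,m(Y_k)+\delta_k\xi_k+\sqrt{\delta_k}\,Z_k,\qquad Z_k\sim\mathcal N(0,I).\tag{1}$$

- DDPM takes $\xi_k=0$.
- MCB takes $\xi_k=\hat X-m(Y_k)$, where the blocks $\hat X_\ell\sim m_\ell(Y_k)$ are drawn independently.
- Drawing $\hat X\sim\pi_{Y_k}$ instead gives the exact process at the grid times.

Let $\mu_k^{\rm MCB}$ and $\mu_k^{\rm DDPM}$ be the laws of the two states after $k$ steps.

The *read-out* draws each token independently from $m_\ell(Y_K)$. For MCB, this is the final bridge step to zero noise. For DDPM, that step lands on $m(Y_K)$, and the read-out decodes it into tokens. The output laws are $\nu^{\rm MCB}$ and $\nu^{\rm DDPM}$.

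### 3.3 Path-space error

Let $\mathcal E^{\rm MCB}$ and $\mathcal E^{\rm DDPM}$ be the KL divergences from the exact process on $[0,S]$ to the bridge interpolations of the samplers. Let $r(s)$ be the last grid point before $s$, and put $\bar m_{s,\ell}=\mathbb E[X_\ell\mid Y_{r(s)},Y_{s,\ell}]$. The Girsanov identities and projection argument of [1, Section 4.2 and Appendix B.3] hold interval by interval and give
$$\mathcal E^{\rm DDPM}=\frac12\int_0^S\mathbb E\|m(Y_s)-m(Y_{r(s)})\|^2ds,\qquad \mathcal E^{\rm MCB}=\frac12\int_0^S\mathbb E\|m(Y_s)-\bar m_s\|^2ds,\tag{2}$$
$$\mathcal E^{\rm DDPM}-\mathcal E^{\rm MCB}=\frac12\int_0^S\mathbb E\|\bar m_s-m(Y_{r(s)})\|^2ds\ \ge0.\tag{3}$$
Since $m(Y_s)$ is a martingale with squared norm at most $L$, we also have the standard bound
$$\mathcal E^{\rm MCB}\le\mathcal E^{\rm DDPM}\le\delta L/2.\tag{4}$$

## 4 Main Results

**Assumption 1 (Exact posterior marginals).** Both samplers have access to $m(y)$ at every $y$.

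This is the assumption of [1], and it applies to all statements below.

### 4.1 Agreement of the outputs

**Theorem 1 (MCB and DDPM have nearly the same law).** *For every $L\ge1$, $V\ge2$, target $\nu$ and grid of mesh $\delta\le1$,*
$$\mathsf{KL}\big(\mu_K^{\rm MCB}\,\big\|\,\mu_K^{\rm DDPM}\big)\le C L\delta^2\Lambda,\qquad \Lambda:=S+\log V\cdot\log(2+S/\delta).$$
*The same bound holds after applying any common read-out, including the token-wise argmax.*

*Proof.* See Appendix A.2.

The proof rests on the fact that the extra noise $\xi_k$ affects the law of the state only to the extent that it can be inferred from the state. An observer of the whole path sees each increment and gains information of order $L\delta^2$ per step. An observer of the current state must first infer the increment.

That inference is limited because the map $y\mapsto y+\delta m(y)$ is the gradient of a convex function and expands volume. The information that the state retains about the latest increment is then bounded by a telescoping entropy difference, whose sum is $O(L\Lambda)$. The noise covariance depends on the previous state, possibly in a very irregular way. We handle this by revealing two posterior samples, which represent that covariance and cost only $O(L\delta)$ information per step.

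**Corollary 2 (Limits on the advantage of MCB).**

*(a) On every grid of mesh $\delta\le1$,*
$$\mathsf{TV}(\nu^{\rm MCB},\nu)\ \ge\ \mathsf{TV}(\nu^{\rm DDPM},\nu)-C\delta\sqrt{L\Lambda},$$
*and the same holds with the samplers exchanged.*

*(b) Let $0<\varepsilon\le1/2$ and $\lambda=\log(LV/\varepsilon)$. Suppose that $\mathcal E^{\rm MCB}\le\varepsilon^2$ on some $K$-step grid, of any mesh, that ends at or beyond $4\lambda$. Then $\mathsf{TV}(\nu^{\rm DDPM},\nu)\le3\varepsilon$ on a grid with at most $K+C\lambda^2\sqrt L/\varepsilon$ steps.*

*Proof.* See Appendix A.3.

Stopping at $S=4\lambda$ suffices to read out the exact process with error $\varepsilon$. On a uniform grid with this endpoint and $K\ge S$ steps, the two outputs differ by $\tilde O(\sqrt L/K)$.

### 4.2 Sharpness in both directions

Put $\omega(z)=\max\{\min(z,1/2),\,1-e^{-z^2}\}$. This function equals $z$ for $z\le1/2$ and tends to one as $z\to\infty$.

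**Theorem 3 (MCB can win up to $\sqrt L$ steps).** *Let the tokens be independent, each equal to* `a` *with probability $2/3$ and to* `b` *otherwise. On every $K$-step grid with $S\ge1$, we have $\mathcal E^{\rm MCB}=0$ and $\nu^{\rm MCB}=\nu$, while*
$$\mathsf{TV}(\nu^{\rm DDPM},\nu)\ge\omega\big(c\sqrt L/K\big).$$

*Proof.* See Appendix A.4.

On uniform grids with logarithmic $S$, this matches Theorem 1 and Corollary 2(a) up to logarithms. For small $\varepsilon$, it also shows that the additive term $\sqrt L/\varepsilon$ in Corollary 2(b) is necessary among grids with $S\ge1$.

**Theorem 4 (DDPM can win up to $\sqrt L$ steps).** *Let $L$ be divisible by four, and let $\nu$ consist of $L/4$ independent blocks, each uniform on*
$$\{\,\mathtt{abcb},\ \mathtt{cabb},\ \mathtt{bcab},\ \mathtt{aaaa}\,\}.$$

*(a) On every grid, including one with a single step, $\mathsf{TV}(\nu^{\rm DDPM},\nu)\le CL/\sqrt S$.*

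*(b) There is an absolute $\delta_0>0$ such that, on every uniform grid with $\delta\le\delta_0$ and $S\ge4\log(1/\delta)$,*
$$\mathcal E^{\rm DDPM}-\mathcal E^{\rm MCB}\ge cL\delta,\qquad \mathsf{TV}(\nu^{\rm DDPM},\nu)\le\tfrac32Le^{-S/2},\qquad \mathsf{TV}(\nu^{\rm MCB},\nu)\ge\omega\big(c\delta\sqrt L\big).$$

*Proof.* See Appendix A.5.

Take $S\ge4\log L$ and $L^{-1/2}\ll\delta\le\delta_0$. The path-space advantage of MCB then diverges, the output error of DDPM is $O(1/L)$, and the output error of MCB tends to one. DDPM achieves this with $O(\log L)$ steps.

The reason is a symmetry that only DDPM respects. Any two of the four words agree in exactly one position, so their encodings form a regular simplex. DDPM depends only on this geometry, and its discretization errors favor no word. MCB also depends on which positions carry the agreements, and it overproduces `aaaa`.

Finally, agreement in Theorem 1 can occur long before accuracy.

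**Proposition 5 (The samplers can share a large error).** *Let $\nu$ give mass $2/3$ to $\mathtt a^L$ and $1/3$ to $\mathtt b^L$. Consider uniform grids with $S\ge1$ such that $L\delta\to\infty$ and $L\delta^2\Lambda\to0$ as $L\to\infty$. Both samplers output $\mathtt a^L$ with probability tending to one.*

*Proof.* See Appendix A.6.

## 5 Conclusion and Limitations

Under exact marginals, replacing the mean endpoint by a factorized sample changes the output by $\tilde O(\sqrt L/K)$ on uniform grids with logarithmic final signal-to-noise ratio. A change of this size, up to logarithms, can help or hurt. The path-space theorem of [1] therefore cannot be strengthened to a comparison of outputs.

**Limitations.** Theorem 1 uses the fact that $m$ is a posterior mean, which a trained network need not be. It requires small increments in signal-to-noise ratio up to the read-out, so it does not cover schedules with several large final increments. The lower bound for MCB in Theorem 4 is proved only for uniform grids. We do not treat temperature scaling, nucleus truncation, or the ODE sampler that serves as the experimental baseline in [1].

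## Appendix A Proofs

### A.1 Preliminaries

Write $\gamma_t=\mathcal N(0,tI)$. Suppose a point $x$ is drawn from $\{x_i\}$ with probabilities $p_i$, and let $p'$ be the posterior after observing $tx+B_t$. Integrating the square root of the product of two Gaussian densities gives
$$\mathbb E\sqrt{p_i'p_j'}=\sqrt{p_ip_j}\;e^{-t\|x_i-x_j\|^2/8}.\tag{5}$$

**Lemma 6 (Linearizing one token).** *Let $\hat X$ be one-hot with law $p$, let $0<t\le1$, and put $N=t(\hat X-p)+B_t$. Then*
$$\mathbb E[\hat X\mid N]-p=(\operatorname{diag}p-pp^\top)N+R,\qquad \mathbb E\|R\|^2\le Ct^2.$$

*Proof.* Let $G=N+tp$ and $g_v=G_v-\langle p,G\rangle$. The posterior is $F_v=p_ve^{g_v}/A$, where $A=\sum_vp_ve^{g_v}$. Put $\psi(z)=e^z-1-z\ge0$. Then $A-1=\sum_vp_v\psi(g_v)$, and
$$F_v-p_v-p_vg_v=p_v\psi(g_v)-(A-1)F_v.$$
The vector on the right has $\ell^1$ norm at most $2(A-1)$.

Given $\hat X$, each $g_v$ is Gaussian with mean in $[-t,t]$ and variance at most $2t$. Since $\psi(z)\le z^2e^{|z|}$, we get $\mathbb E(A-1)^2\le\sum_vp_v\mathbb E\psi(g_v)^2\le Ct^2$. Finally, $(p_vg_v)_v=(\operatorname{diag}p-pp^\top)G$, and replacing $G$ by $N$ changes this vector by at most $t$ in norm. ∎

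**Lemma 7 (Accumulating a bias).** *Suppose an event $E$ has $P(E)=q\in\{1/4,2/3\}$ and $Q(E)\ge q+\eta$, where $\eta>0$. Then $\mathsf{TV}(P^{\otimes n},Q^{\otimes n})\ge\omega(c\eta\sqrt n)$.*

*Proof.* The Hellinger affinity of $P$ and $Q$ is at most $\sqrt{1-\eta^2}$. Hence the distance is at least $1-e^{-n\eta^2/2}$.

Next, the function $F(r)=\mathbb P(\mathrm{Bin}(n,r)\ge\lceil nq\rceil)$ is increasing. By Stirling's formula,
$$F'(r)=n\,\mathbb P\big(\mathrm{Bin}(n-1,r)=\lceil nq\rceil-1\big)\ge c\sqrt n\qquad\text{for }q\le r\le q+\tfrac1{10\sqrt n}.$$
The distance is therefore also at least $c\min(1,\eta\sqrt n)$. The two bounds together give the claim after decreasing $c$. ∎

### A.2 Proof of Theorem 1

All expectations in this proof are under the MCB chain. Fix $k$, and abbreviate $Y=Y_k$, $s=s_k$, $h=\delta_k$, $m=m(Y)$ and $\xi=\xi_k=\hat X-m$. With a fresh Brownian motion $B$, define
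$$W=\mathcal T(Y):=Y+h\,m(Y),\qquad N_t=t\xi+B_t,\qquad U_t=W+N_t,\qquad 0\le t\le h.$$
Then $U_h\sim\mu_{k+1}^{\rm MCB}$ and $\mathbb E[\|\xi\|^2\mid Y]\le L$. A DDPM step applies the same map $\mathcal T$ and then adds $B_h$.

**Step 1: only the part of $\xi$ visible in the state matters.** The mimicking theorem [14, Corollary 3.7] has the following special case. If $U_t=U_0+\int_0^t\beta_r\,dr+B_t$ with bounded adapted $\beta$, then
$$d\hat U_t=b_t(\hat U_t)\,dt+d\hat B_t,\qquad b_t(u)=\mathbb E[\beta_t\mid U_t=u],$$
has a weak solution with the same law as $U_t$ at each fixed time.

Apply this with $\beta=\xi$, and compare $\hat U$ with Brownian motion started from the image of $\mu_k^{\rm DDPM}$ under $\mathcal T$. Girsanov's theorem and data processing give
$$\mathsf{KL}(\mu_{k+1}^{\rm MCB}\|\mu_{k+1}^{\rm DDPM})\le\mathsf{KL}(\mu_k^{\rm MCB}\|\mu_k^{\rm DDPM})+\frac12\int_0^{h}a_k(t)\,dt,\tag{6}$$
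where $a_k(t):=\mathbb E\|\mathbb E[\xi\mid U_t]\|^2$.

**Step 2: two posterior samples represent the covariance.** Fix $t\in(0,h]$ and write $N=N_t$, $U=U_t$. Given $Y$, the blocks of $(\xi,N)$ are independent. By Lemma 6,
$$\mathbb E[\xi\mid Y,N]=\Sigma^{\rm bd}(Y)N+R,\qquad\mathbb E\|R\|^2\le CLt^2.$$

Given $Y$, draw $J=(X',X'')\sim\pi_Y^{\otimes2}$ independently of $(\xi,B)$. Let $P_J$ be block diagonal with blocks $\frac12(X'_\ell-X''_\ell)(X'_\ell-X''_\ell)^\top$. Since $\|X'_\ell-X''_\ell\|^2\in\{0,2\}$, the matrix $P_J$ is an orthogonal projection of rank at most $L$. Moreover, $\mathbb E[P_J\mid Y,N]=\Sigma^{\rm bd}(Y)$.

As $U$ is a function of $(Y,N)$,
$$\mathbb E[\Sigma^{\rm bd}(Y)N\mid U]=\mathbb E[P_JN\mid U]=\mathbb E\big[P_J\,\mathbb E[N\mid U,J]\ \big|\ U\big].$$
Jensen's inequality now yields
$$a_k(t)\le2\,\mathbb E\big\|P_J\,\mathbb E[N\mid U,J]\big\|^2+CLt^2.\tag{7}$$
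Since $\mathbb E\|P_JN\|^2\le(t^2+t)L$, we obtain in particular
$$a_k(t)\le CLt.\tag{8}$$
We use (8) when $s<\delta$. In Steps 3–5 we assume $s\ge\delta$, so that $h\le s$.

**Step 3: comparison with a Brownian bridge.** If $(W,N)$ had law $\gamma_s\otimes\gamma_t$, the law of $N$ given $U=u$ would be
$$\kappa_u=\mathcal N\Big(\frac{t\,u}{s+t},\ \frac{st}{s+t}I\Big).$$
Every law $\rho$ satisfies $\|\operatorname{mean}\rho-\operatorname{mean}\kappa_u\|^2\le2t\,\mathsf{KL}(\rho\|\kappa_u)$. This follows by applying the variational formula for KL to linear functions.

Take $\rho=\mathrm{Law}(N\mid U,J)$, and set $e:=\mathbb E\,\mathsf{KL}(\mathrm{Law}(N\mid U)\|\kappa_U)$. The average of $\mathsf{KL}(\rho\|\kappa_U)$ is $e+I(N;J\mid U)$. Because $P_J$ is a contraction,
$$\mathbb E\big\|P_J\,\mathbb E[N\mid U,J]\big\|^2\le\frac{2t^2}{s^2}\,\mathbb E\|P_JU\|^2+4t\big(e+I(N;J\mid U)\big).\tag{9}$$

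By (1), each of $Y$ and $U$ is a vector with entries in $[0,2s]$ plus a centered Gaussian vector with coordinate variance at most $2s$. Put $\ell_k=1+(\log V)/s_k$. The Gaussian maximal inequality bounds both $\mathbb E\|Y_\ell\|_\infty^2$ and $\mathbb E\|U_\ell\|_\infty^2$ by $Cs^2\ell_k$ at every position $\ell$. Hence
$$\mathbb E\|P_JU\|^2\le2\sum_\ell\mathbb E\|U_\ell\|_\infty^2\le CLs^2\ell_k,\qquad \mathbb E\langle m,Y\rangle\le\sum_\ell\mathbb E\|Y_\ell\|_\infty\le CLs\,\ell_k.\tag{10}$$

**Step 4: the two samples carry little information.** Given $(Y,N)$, the law of $J$ is $\pi_Y^{\otimes2}$. Replacing $\mathrm{Law}(J\mid U)$ by any other kernel can only increase the averaged divergence, so
$$I(N;J\mid U)\le\mathbb E\,\mathsf{KL}\big(\pi_Y^{\otimes2}\,\|\,\mathrm{Law}(J\mid U)\big)\le2\,\mathbb E\,\mathsf{KL}(\pi_Y\|\pi_U).$$
The exponential form of the posterior gives
$$\mathsf{KL}(\pi_Y\|\pi_U)=\log\sum_x\pi_Y(x)e^{\langle x-m,\,U-Y\rangle}.$$

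Here $U-Y=v+B_t$, where $v=(h-t)m+t\hat X$ has nonnegative entries and block sums $h$. Thus $\langle x-m,v\rangle\le hL$. Also $\mathbb E\langle m,B_t\rangle=0$, and Jensen's inequality gives $\mathbb E\log\sum_x\pi_Y(x)e^{\langle x,B_t\rangle}\le tL/2$. Therefore
$$I(N;J\mid U)\le3hL.\tag{11}$$

**Step 5: the remaining information telescopes.** Let $H_j=\mathsf{KL}(\mu_j^{\rm MCB}\|\gamma_{s_j})$. The drift in (1) has squared norm at most $L$, so the chain rule and convexity of KL give $0\le H_j\le Ls_j/2$.

Apply the chain rule to $(W,N)$, first conditioning on $U$ and then on $W$. This gives
$$\mathsf{KL}(\mathrm{Law}\,U\|\gamma_{s+t})+e=\mathsf{KL}\big(\mathrm{Law}(W,N)\,\|\,\gamma_s\otimes\gamma_t\big)\le\mathsf{KL}(\mathrm{Law}\,W\|\gamma_s)+tL/2.$$
The inequality uses convexity, since $N$ given $W$ is a mixture of the laws $\mathcal N(t\xi,tI)$. The same argument on $[t,h]$ gives $H_{k+1}\le\mathsf{KL}(\mathrm{Law}\,U\|\gamma_{s+t})+(h-t)L/2$. Hence
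$$e\le\mathsf{KL}(\mathrm{Law}\,W\|\gamma_s)-H_{k+1}+hL/2.$$

The map $\mathcal T$ is the gradient of the smooth, strongly convex function $\|y\|^2/2+h\varphi(y)$. It is therefore a diffeomorphism, with Jacobian determinant $\det(I+h\Sigma)\ge1$. By change of variables and (10),
$$\mathsf{KL}(\mathrm{Law}\,W\|\gamma_s)=H_k-\mathbb E\log\det(I+h\Sigma(Y))+\frac{2h\,\mathbb E\langle m,Y\rangle+h^2\,\mathbb E\|m\|^2}{2s}\le H_k+CLh\,\ell_k.$$
Consequently, for an absolute constant $C_1$,
$$0\le e\le D_k:=H_k-H_{k+1}+C_1L\delta_k\ell_k.\tag{12}$$

**Step 6: summation.** For $s_k\ge\delta$, inequalities (7) and (9)–(12) give $a_k(t)\le8tD_k+CLt\,\delta_k\ell_k$. Since $D_k\ge0$,
$$\int_0^{\delta_k}a_k(t)\,dt\le4\delta^2D_k+CL\delta^2\,\delta_k\ell_k.$$

Let $k_0$ be the first index with $s_{k_0}\ge\delta$, so that $s_{k_0}<2\delta$. By (8), the steps $k<k_0$ contribute at most $CL\sum_{k<k_0}\delta_k^2\le CL\delta^2$ to (6).

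For $k\ge k_0$ we have $\delta_k/s_k\le2\log(s_{k+1}/s_k)$. Thus
$$\sum_{k\ge k_0}\delta_k\ell_k\le S+2\log V\cdot\log(S/\delta),\qquad \sum_{k\ge k_0}(H_k-H_{k+1})\le H_{k_0}\le L\delta.$$
Summing (6) gives the bound $CL\delta^2\Lambda$. The statement about read-outs follows by data processing. ∎

### A.3 Proof of Corollary 2

Part (a) follows from Theorem 1, Pinsker's inequality and the triangle inequality. For part (b), set $S=4\lambda$.

**Step 1: refinement preserves the path-space guarantee.** Write $\operatorname{mmse}$ for the minimum mean squared error. By orthogonality, the MCB integrand in (2) equals
$$\sum_\ell\Big[\operatorname{mmse}(X_\ell\mid Y_{r(s)},Y_{s,\ell})-\operatorname{mmse}(X_\ell\mid Y_s)\Big].$$
By sufficiency, conditioning on $Y_{r(s)}$ here is equivalent to conditioning on the whole path up to $r(s)$. The integrand is therefore nonincreasing in $r(s)$. Adding grid points, or truncating the grid, cannot increase $\mathcal E^{\rm MCB}$.

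Restrict the given grid to $[0,S]$ and merge it with a uniform grid on $[0,S]$ of mesh at most $c\varepsilon/(\lambda\sqrt L)$. This adds at most $C\lambda^2\sqrt L/\varepsilon$ points and keeps $\mathcal E^{\rm MCB}\le\varepsilon^2$. For small enough $c$, the bound of Theorem 1 is also at most $\varepsilon^2$. Two applications of Pinsker's inequality show that the final DDPM state is within $\sqrt2\,\varepsilon$ of $Y_S$ in total variation.

**Step 2: reading out the exact process.** Let $\hat X$ be the read-out of $Y_S=SX+B_S$. Let $q$ be the posterior of token $\ell$ given $Y_{S,\ell}$ alone. By (5),
$$\mathbb P(\hat X_\ell\ne X_\ell)=\operatorname{mmse}(X_\ell\mid Y_S)\le\mathbb E\sum_{v\ne v'}q_vq_{v'}\le\sum_{v\ne v'}\mathbb E\sqrt{q_vq_{v'}}\le Ve^{-S/4}=\varepsilon/L.$$
A union bound gives total error at most $(\sqrt2+1)\varepsilon\le3\varepsilon$. ∎

### A.4 Proof of Theorem 3

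The posterior is a product, so the MCB steps and the read-out are exact. Under DDPM the tokens evolve independently, and it suffices to study one.

Let $\theta$ be half the posterior log-odds of `a`. Then $\tanh\theta=m_{\mathtt a}-m_{\mathtt b}$, and $\tanh\theta_0=1/3$. With $\eta=\delta_k/2$, DDPM performs
$$\theta\mapsto\theta+\eta\tanh\theta+\sqrt\eta\,Z.$$
The exact kernel replaces $\eta\tanh\theta$ by $+\eta$ or $-\eta$, with probabilities $p=(1+\tanh\theta)/2$ and $q=1-p$.

We use one fact twice. If an odd function or signed measure has constant sign on $(0,\infty)$, then so does its Gaussian convolution. Indeed, for $x,z>0$, the Gaussian density at $x-z$ exceeds that at $x+z$.

**Step 1: each step is biased outward.** Let $f(x)=\mathbb E\tanh(x+\sqrt\eta Z)$. Applying the fact to $\tanh''$ shows that the odd function $f$ is strictly concave on $[0,\infty)$. Posterior means are martingales under the exact kernel, so $\tanh\theta=pf(\theta+\eta)+qf(\theta-\eta)$.

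The one-step bias
$$g_\eta(\theta)=f(\theta+\eta\tanh\theta)-\tanh\theta$$
is odd, and we claim that it is positive for $\theta>0$. For $\theta\ge\eta$, this is strict concavity. For $0<\theta<\eta$, use $f(x)>xf(\theta+\eta)/(\theta+\eta)$ on $(0,\theta+\eta)$ to obtain
$$f(\theta+\eta\tanh\theta)+qf(\eta-\theta)>\frac{\theta+\eta(p-q)+q(\eta-\theta)}{\theta+\eta}\,f(\theta+\eta)=pf(\theta+\eta).$$
This proves the claim.

Uniformly on $[1/9,4]$, Taylor expansion gives $g_\eta(\theta)/\eta^2\to\tanh\theta\,(1-\tanh^2\theta)^2$ as $\eta\to0$. Also $g_\eta(\theta)\to1-\tanh\theta$ uniformly there as $\eta\to\infty$. By continuity and positivity,
$$g_\eta(\theta)\ge c\min(\eta,1)^2\qquad\text{for all }\eta>0\text{ and }\theta\in[1/9,4].$$

**Step 2: the biases do not cancel.** Let $\rho_k$ be the law of $\theta_k$ minus the law of $-\theta_k$. The drift map is odd and preserves signs. By the fact above and induction, $\rho_k\ge0$ on $(0,\infty)$. Hence $M_k=\mathbb E\tanh\theta_k$ satisfies
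$$M_{k+1}-M_k=\int_0^\infty g_{\delta_k/2}\,d\rho_k\ge0,\qquad \int_0^\infty\tanh\,d\rho_k=M_k\ge\tfrac13.$$

If $s_k<1$, then $\theta_k$ is at most $1$ plus a centered Gaussian of variance at most $1/2$. Thus $\mathbb P(\theta_k>4)\le1/9$. The interval $(0,1/9)$ contributes at most $1/9$ to the second integral, so $\rho_k([1/9,4])\ge1/9$.

Since $S\ge1$, we have $\sum_{k:s_k<1}\min(\delta_k,1)\ge1$. By Cauchy–Schwarz,
$$M_K-\tfrac13\ge c\sum_{k:s_k<1}\min(\delta_k,1)^2\ge c/K.$$
The read-out returns `a` with probability $(1+M_K)/2$, and Lemma 7 finishes the proof. ∎

### A.5 Proof of Theorem 4

The blocks evolve independently under each sampler. We work with one block and with the twelve coordinates on which its posterior depends.

Let $x_1,\dots,x_4$ encode the words in the order listed, so that $x_4$ is `aaaa`. Let $p_i(y)$ be their posterior probabilities, and put
$$\Phi=\sum_{i<j}\sqrt{p_ip_j}.$$
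Both $\pi_y$ and the read-out give the most likely word probability at least $1-4(1-\max_ip_i)\ge1-4\Phi$. They are therefore within $4\Phi(y)$ in total variation.

**Step 1: DDPM preserves the symmetry.** The Gram matrix of the words is $\langle x_i,x_j\rangle=1+3\cdot\mathbf 1\{i=j\}$. Put $\theta_i=\langle x_i,Y\rangle$, so that $p=\operatorname{softmax}(\theta)$. A DDPM step adds $\delta_k(1+3p_i)$ to $\theta_i$, together with exchangeable Gaussian noise. Hence $p$ is exchangeable at every step, as it also is under the exact process.

In particular $\mathbb Ep_i=1/4$. Summing the read-out error over the $L/4$ blocks gives
$$\mathsf{TV}(\nu^{\rm DDPM},\nu)\le L\,\mathbb E\Phi(Y_K^{\rm DDPM}).\tag{13}$$

The difference $d=\theta_i-\theta_j$ receives the drift $3\delta_k(p_i-p_j)$, which has the sign of $d$, and noise of variance $6\delta_k$. Gaussian convolution preserves the class of even functions that are nonincreasing in $|d|$. The drift can only decrease the expectation of such a function, so it can be removed one step at a time. Therefore
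$$\mathbb E\sqrt{p_ip_j}\le\mathbb Ee^{-|d_K|/2}\le\mathbb Ee^{-\sqrt{6S}\,|Z|/2}\le C/\sqrt S.$$
With (13), this proves (a).

**Step 2: a one-step expansion.** Now let the grid be uniform. Write $\mathcal K^\star$, $\mathcal K^{\rm MCB}$ and $\mathcal K^{\rm DDPM}$ for the three kernels in (1). The corresponding covariances of $\xi$ are $\Gamma^\star=\Sigma$, $\Gamma^{\rm MCB}=\Sigma^{\rm bd}$ and $\Gamma^{\rm DDPM}=0$.

We have
$$\nabla p_i=\sum_{j\ne i}p_ip_j(x_i-x_j),\qquad\nabla\log(p_ip_j)=x_i+x_j-2m,$$
and all derivatives of $m$ are bounded. It follows that, for $f=p_i$ or $f=\Phi$, the derivatives of orders one to three are bounded by $C\Phi$. It also follows that $\Phi(y+z)\le e^{C\|z\|}\Phi(y)$.

Expand $f$ in the bounded, centered variable $\delta\xi$ around $y+\delta m(y)+\sqrt\delta Z$. Then replace the Hessian at that point by the Hessian at $y$. For either sampler $A$, this gives
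$$\mathcal K^Af-\mathcal K^\star f=\frac{\delta^2}2\big\langle\nabla^2f,\ \Gamma^A-\Sigma\big\rangle+O(\delta^{5/2}\Phi).\tag{14}$$

By (5), $\mathcal K^\star\Phi=e^{-3\delta/4}\Phi$. For small $\delta_0$, equation (14) then gives $\mathcal K^A\Phi\le e^{-\delta/2}\Phi$. Since $\Phi(0)=3/2$, all three chains satisfy
$$\mathbb E\Phi(Y_k)\le\tfrac32e^{-s_k/2}.\tag{15}$$
With (13), this proves the bound for DDPM in (b).

**Step 3: the bias of MCB.** Let $\beta=\frac12\langle\nabla^2p_4,\Sigma^{\rm bd}-\Sigma\rangle$, so that $|\beta|\le C\Phi$. Since $\mathcal K^\star p_4=p_4$, equations (14) and (15) give
$$\mathbb Ep_4(Y_K^{\rm MCB})-\tfrac14=\delta^2\sum_{k<K}\mathbb E\beta(Y_k^{\rm MCB})+O(\delta^{3/2}).$$

By (4) for one block and Pinsker's inequality, $Y_k^{\rm MCB}$ is within $\sqrt\delta$ of the exact state $Y_{s_k}$ in total variation. Together with (15), this shows that replacing one by the other changes $\mathbb E\beta$ by at most
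$$C\min(\sqrt\delta,e^{-s_k/2})\le C\delta^{1/4}e^{-s_k/4}.$$
Thus
$$\mathbb Ep_4(Y_K^{\rm MCB})-\tfrac14=\delta^2\sum_{k<K}\mathbb E\beta(Y_{s_k})+O(\delta^{5/4}).\tag{16}$$

**Step 4: the sign of the bias.** We show that, under the exact process,
$$\mathbb E\beta(Y_s)=3\,\mathbb E[p_1p_2p_3p_4].\tag{17}$$

We have $\nabla^2p_i=p_i[(x_i-m)(x_i-m)^\top-\Sigma]$ and $\sum_i\nabla^2p_i=0$. As a function of $p$, the quantity $\langle\nabla^2p_i,\Sigma\rangle$ depends on the words only through their Gram matrix. By exchangeability, its expectation is the same for all $i$, and is therefore zero.

It remains to study
$$Q_i(p):=\langle\nabla^2p_i,\Sigma^{\rm bd}\rangle=p_i\sum_{\ell=1}^4\Big[(x_{i,\ell}-m_\ell)^\top\Sigma_\ell(x_{i,\ell}-m_\ell)-\operatorname{tr}\Sigma_\ell^2\Big].\tag{18}$$
These are polynomials of degree at most five, with $\sum_iQ_i=0$ on the simplex. They depend on the words only through the partitions that the four positions induce on them. Let $\bar Q$ be the average of $Q_4$ over all permutations of $p$. By exchangeability, $\mathbb EQ_4=\mathbb E\bar Q$.

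We claim that $\bar Q$ vanishes when an entry of $p$ is zero. Group the permutations by the word $j$ that receives this entry.

- If $j=4$, then $Q_4=0$.
- If $j\ne4$, consider the three remaining words. The four positions induce each partition into a pair and a singleton once, and the partition into singletons once. This collection is invariant under permuting the three words. The average of $Q_4$ over the group is therefore $\frac13\sum_{i\ne j}Q_i=0$.

Using $\sum_ip_i=1$, write $\bar Q$ as a symmetric homogeneous polynomial of degree five. By the claim, it is divisible by $p_1p_2p_3p_4$. The quotient is a symmetric linear form, so it is constant on the simplex.

To find the constant, take $p$ uniform and $i=4$ in (18).

- At each of the first three positions, the token `a` has probability $1/2$ and the other two have probability $1/4$. The bracket equals $9/64-13/64$.
- At the last position, `a` has probability $1/4$. The bracket equals $27/64-9/64$.

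So $\bar Q=\frac14\cdot\frac{-12+18}{64}=\frac6{256}$ at this point. Hence $\bar Q=6p_1p_2p_3p_4$, which proves (17).

The right side of (17) is positive and continuous in $s$, so it is at least $c$ on $[0,1]$. For small $\delta_0$ we have $S\ge1$, and (16) gives $\mathbb Ep_4(Y_K^{\rm MCB})\ge1/4+c\delta$. By (15), the read-out changes this probability by at most $6e^{-S/2}\le6\delta^2$. After decreasing $\delta_0$ and $c$, each block equals `aaaa` with probability at least $1/4+c\delta$. Lemma 7 gives the lower bound for MCB.

**Step 5: the path-space gap.** Apply Lemma 6 to the exact process, conditionally on $Y_{s_k}$. For $0<t\le\delta$,
$$\mathbb E\|\bar m_{s_k+t,\ell}-m_\ell(Y_{s_k})\|^2\ge\frac t2\,\mathbb E\|\Sigma_\ell(Y_{s_k})\|_F^2-Ct^2.$$
Every position has a nondegenerate posterior, so $\mathbb E\|\Sigma_\ell(Y_s)\|_F^2\ge c$ on $[0,1]$ by continuity. Insert this in (3), and sum over the $L$ positions and the steps with $s_k<1$. For small $\delta_0$, the result is at least $cL\delta$. ∎

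### A.6 Proof of Proposition 5

Under DDPM, the log-odds $d$ of $\mathtt a^L$ start at $\log2$. Each step adds $L\delta\tanh(d/2)$ and Gaussian noise of variance $2L\delta$. While $d\ge\log2$, the drift is at least $L\delta/3$.

With probability at least $1-\sum_{k\ge1}e^{-kL\delta/144}$, the sum of the first $k$ noise terms exceeds $-kL\delta/6$ for every $k\ge1$. This probability tends to one. On this event, induction gives $d_k\ge\log2+kL\delta/6$. The read-out then returns $\mathtt a^L$ with probability at least $1-Le^{-LS/6}$, which also tends to one. Theorem 1 transfers the conclusion to MCB. ∎
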